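\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mspe}{\mathrm{MSPE}}
\newcommand{\hmspe}{\widehat{\mathrm{MSPE}}}
\newcommand{\gap}{\mathrm{GAP}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\mt}{\mathcal{T}}
\newcommand{\mw}{\mathcal{W}}

\begin{document}
\title[Truncated prediction error of arbitrary estimators]{Truncated prediction error of arbitrary estimators, without assumptions on the covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a regression with i.i.d.\ observations and arbitrarily distributed covariates. Suppose that the noise has finite variance and that, given the covariates, it reaches a level $\sigma$ in each direction with probability bounded away from zero. We show that with probability $1-\delta$, every coefficient vector has out-of-sample squared error, truncated at $\sigma^2$, at most a constant times the sum of three terms: its in-sample error, the amount by which its mean squared residual exceeds that of the Lasso constrained to its $\ell^1$ norm, and $\sigma^2n^{-1}\log(2n/\delta)$. The constant depends only on the noise, and no measure of complexity appears. Being uniform, the bound applies to any tuning rule and to the output of any algorithm. The $\ell^1$ norm may be replaced by any nonnegative convex function, and there is a version for nonconvex classes of functions that are bounded relative to the noise.
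\end{abstract}
\maketitle

\section{Introduction}\label{intro}
Given responses $Y_1,\ldots,Y_n$ and covariate vectors $X_1,\ldots,X_n\in\rr^p$, the Lasso of Tibshirani \cite{tibs96} minimizes the residual sum of squares
\[
S(\beta):=\sum_{i=1}^n (Y_i-\beta\cdot X_i)^2
\]
over a ball $\{\|\beta\|_1\le K\}$, or minimizes $S(\beta)+\lambda\|\beta\|_1$ over $\rr^p$. Its predictions can be judged at the covariates that were observed, or at a new covariate vector. Chatterjee \cite{chatterjee13} bounded both errors in a linear model with Gaussian noise, assuming of the covariates only that their entries are bounded by $M$. When $K$ is at least the $\ell^1$ norm of the true coefficients, his in-sample bound is of order $KM\sigma\sqrt{\log p/n}$. His out-of-sample bound has a further term of order $K^2M^2\sqrt{\log p/n}$, which pays for comparing the sample and population covariance matrices over the whole ball.

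The same division runs through the subject. The in-sample error is understood in great detail, often for arbitrary designs; see Rigollet and Tsybakov \cite{rt11}, B\"uhlmann and van de Geer \cite{bg11}, Chatterjee \cite{chatterjee14}, Dalalyan et al.\ \cite{dhl17} and Bellec and Tsybakov \cite{bt16}. To reach the out-of-sample error, one usually proves a separate uniform law of large numbers, as in Greenshtein and Ritov \cite{gr04}, Bartlett et al.\ \cite{bbm05, bmn12}, Foygel and Srebro \cite{fs11}, Mendelson \cite{mendelson15} and Oliveira \cite{oliveira16}. This step brings in conditions on the covariates, or a remainder that grows with the size of the model, or both.

This paper gives a uniform law that has neither, provided that the responses are noisy and the squared error is truncated at the level of the noise. The complexity of the model is replaced by a quantity attached to the individual vector $\beta$ and computable from the data, namely how far $\beta$ is from solving a Lasso problem. With high probability, and for all $\beta\in\rr^p$ at once,
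\[
\text{truncated out-of-sample error}\ \lesssim\ \text{in-sample error}+\text{optimization gap}+\frac{\sigma^2\log n}{n}.
\]
Thus a vector that looks accurate on the sample and predicts badly must also be a visibly poor solution of the optimization problem. It does not matter how $K$ or $\lambda$ was chosen, how ties were broken, or which algorithm was run and when it was stopped.

\section{The setup}\label{setup}
Let $(X,Y)$ be a random element of $\rr^p\times\rr$, and let the data $(X_1,Y_1),\ldots,(X_n,Y_n)$ be i.i.d.\ copies of it. Nothing is assumed about the distribution of $X$. Fix a measurable function $f:\rr^p\to\rr$, the target of prediction, and write
\[
Y=f(X)+\ve, \qquad Y_i=f(X_i)+\ve_i.
\]
We assume that there are constants $\sigma>0$ and $0<q\le1/2$ such that almost surely
\begin{equation}\label{noise}
\pp(\ve\ge\sigma\mid X)\ge q \quad\text{and}\quad \pp(\ve\le-\sigma\mid X)\ge q.
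\end{equation}
For one statement we also assume that
\begin{equation}\label{moment}
\ee(\ve^2)\le \sigma^2/q.
\end{equation}
If $\ve\sim N(0,\sigma^2)$ independently of $X$, both conditions hold with $q=0.15$. In general $\ve$ may depend on $X$ and need not be centered, and $f$ need not be linear. Throughout, $\delta$ is a number in $(0,1)$.

\section{Prediction error and the optimization gap}\label{spe}
For a fixed vector $\beta\in\rr^p$, define the mean squared prediction error and its in-sample counterpart by
\[
\mspe(\beta):=\ee(\beta\cdot X-f(X))^2,\qquad
\hmspe(\beta):=\frac1n\sum_{i=1}^n(\beta\cdot X_i-f(X_i))^2.
\]
The truncated prediction error is
\[
\mspe_\sigma(\beta):=\ee\min\{(\beta\cdot X-f(X))^2,\ \sigma^2\}.
\]
When an estimator is substituted for $\beta$, these expectations are over the new point $X$ only.

Some truncation is unavoidable for arbitrary covariates (Section~\ref{examples}), but it can be removed in two familiar situations. First, if $|\beta\cdot X-f(X)|\le B$ almost surely, then
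\[
\mspe(\beta)\le\max\{1,B^2/\sigma^2\}\,\mspe_\sigma(\beta).
\]
This covers the setting of \cite{chatterjee13}, with $B=2KM$. Second, suppose that $f$ is linear, that $X$ has finite second moments, and that the small ball condition
\[
\pp\bigl((v\cdot X)^2\ge\kappa\,\ee(v\cdot X)^2\bigr)\ge\rho\quad\text{for all } v\in\rr^p
\]
holds with some $\kappa,\rho>0$. Gaussian vectors with any covariance satisfy it with absolute constants. Then $\mspe_\sigma(\beta)\ge\rho\min\{\kappa\,\mspe(\beta),\sigma^2\}$, so the two errors are comparable as soon as $\mspe_\sigma(\beta)<\rho\sigma^2$.

If $C\subseteq\rr^p$ and $\beta\in C$, let
\[
\gap_C(\beta):=\frac1n\Bigl(S(\beta)-\inf_{\beta'\in C}S(\beta')\Bigr).
\]
Given a convex function $\Omega:\rr^p\to[0,\infty]$ and a vector with $\Omega(\beta)<\infty$, the `optimization gap' of $\beta$ is
\[
\gap(\beta):=\gap_C(\beta),\quad\text{where } C=\{\beta':\Omega(\beta')\le\Omega(\beta)\}.
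\]
The leading example is $\Omega(\beta)=\|\beta\|_1$, for which the gap vanishes exactly when $\beta$ is a Lasso solution for some $K$. The definition involves no tuning parameter. Moreover, for every $\lambda\ge0$,
\[
n\,\gap(\beta)\le S(\beta)+\lambda\Omega(\beta)-\inf_{\beta':\,\Omega(\beta')<\infty}\bigl(S(\beta')+\lambda\Omega(\beta')\bigr).
\]
So $\gap(\beta)$ is bounded by the normalized duality gap that a solver reports, for either form of the problem.

\section{Prediction error of an arbitrary estimator}\label{main}
The main result is the following. We have not tried to optimize the constants.

\begin{thm}\label{mainthm}
Consider the setup of Section \ref{setup}, and assume \eqref{noise}.
\begin{enumerate}
\item[(a)] Assume also \eqref{moment}, and let $\Omega:\rr^p\to[0,\infty]$ be a nonrandom convex function. With probability at least $1-\delta$, every $\beta$ with $\Omega(\beta)<\infty$ satisfies
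\[
\mspe_\sigma(\beta)\le\frac{224}{q}\biggl(\hmspe(\beta)+\gap(\beta)+\frac{\sigma^2}{n}\log\frac{n}{q\delta}\biggr).
\]
\item[(b)] Let $C\subseteq\rr^p$ be a nonrandom convex set. With probability at least $1-\delta$, every $\beta\in C$ satisfies
\[
\mspe_\sigma(\beta)\le\frac{224}{q}\biggl(\hmspe(\beta)+\gap_C(\beta)+\frac{\sigma^2}{n}\log\frac{2}{\delta}\biggr).
\]
\end{enumerate}
\end{thm}

The dimension $p$, the size of $\beta$ and the tails of $X$ do not appear. In fact the proof of (b) applies to any convex class of measurable functions that has a countable subclass of which every member is a pointwise limit. We do not know whether the $\log n$ in (a) is necessary.

Part (a) covers the entire regularization path, and every near-solution along it, on a single event. Any in-sample bound may therefore be inserted, including bounds that depend on the observed design or concern a data-driven choice of $K$ or $\lambda$. Examples are the compatibility bounds of \cite{bg11}, the bounds for correlated designs of \cite{dhl17}, the sharp description of the error in \cite{chatterjee14}, and the bound of Chatterjee and Jafarov \cite{cj15} for their form of cross-validation. Each gives a bound of the same order on $\mspe_\sigma$, up to the last term in (a). This remains true if the optimization is carried out only to the accuracy of the in-sample bound.

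Most earlier uniform comparisons have the form
\begin{equation}\label{isom}
\mspe(\beta)\le c\,\hmspe(\beta)+\text{remainder}\quad\text{for all }\beta\in C,
\end{equation}
with a remainder that does not depend on $\beta$. Kur et al.\ \cite{kpr23} call it the lower isometry remainder. For an $\ell^1$ ball and bounded covariates it is of order $K^2M^2/n$, up to logarithmic factors in $n$ and $p$ \cite{bmn12, fs11}. This can be better than Theorem~\ref{mainthm} for the untruncated error when $KM/\sigma$ is large. For general bounded classes, the remainder is controlled by a local Rademacher complexity~\cite{bbm05}. Section~\ref{examples} shows that Theorem~\ref{mainthm} cannot be obtained from an inequality like \eqref{isom}, even a truncated one: the best remainder can exceed our bound by a power of $n$.

Some results avoid complexity terms by other means. Bellec \cite{bellec20} estimates the out-of-sample error of exact convex penalized estimators from the training data, for Gaussian covariates. Mourtada et al.\ \cite{mvz21} treat clipped ordinary least squares under arbitrary covariates by a leave-one-out argument. Their bound holds in expectation, and it controls the excess risk in misspecified models, which ours does not. The closest idea that we know is due to Garg et al.\ \cite{gbkl21}, who bound the test error of a minimizer of the $0$--$1$ loss in terms of its fit to deliberately mislabeled points. There, as here, noise that the fit fails to follow is evidence of generalization.

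Since the noise may be artificial, Theorem \ref{mainthm} also yields a statement about the covariates alone.

\begin{cor}\label{designcor}
Let $X,X_1,\ldots,X_n$ be i.i.d.\ with any distribution on $\rr^p$. Let $C$ be a convex set containing the origin, let $\tau>0$, and put
\[
\mw:=\ee_\eta\sup_{v\in C}\frac1n\sum_{i=1}^n\bigl(2\tau\eta_i\,v\cdot X_i-(v\cdot X_i)^2\bigr),
\]
where the expectation is over independent uniform random signs $\eta_i$. With probability at least $1-\delta$, every $v\in C$ satisfies
\[
\ee\min\{(v\cdot X)^2,\tau^2\}\le1800\biggl(\frac1n\sum_{i=1}^n(v\cdot X_i)^2+\mw+\frac{\tau^2}{n}\log\frac4\delta\biggr).
\]
\end{cor}

Here $\mw$ is the offset Rademacher complexity of Liang et al.\ \cite{lrs15}, evaluated on the observed design. The corollary is an analogue of the data-dependent bounds of \cite{bbm05} for classes with no envelope at all.

If $C$ is a subspace of dimension $d$, then $\mw\le\tau^2d/n$. A union bound over supports then shows that with probability at least $1-\delta$, for all $1\le k\le p$ and all $v$ with at most $k$ nonzero entries,
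\[
\ee\min\{(v\cdot X)^2,\tau^2\}\le c\biggl(\frac1n\sum_{i=1}^n(v\cdot X_i)^2+\frac{\tau^2}{n}\Bigl(k\log\frac{ep}{k}+\log\frac2\delta\Bigr)\biggr),
\]
where $c$ is an absolute constant. The usual Vapnik--Chervonenkis argument \cite[Chapter~11]{gkkw02} gives an additional term of order $\tau^2k\log n/n$. For instance, in a $k$-sparse linear model with Gaussian noise, best subset selection has in-sample error of order $\sigma^2k\log(ep/k)/n$ \cite{rwy11}. Its truncated prediction error is therefore of that order under every distribution of the covariates.

\section{Nonconvex classes}\label{nonconvex}
Convexity is not needed if the functions are bounded relative to the noise. Let $\mg$ be a class of measurable functions on $\rr^p$, assumed countable to avoid questions of measurability, and let $\Omega:\mg\to[0,\infty)$ be any nonrandom penalty. Define $S(g)$, $\mspe(g)$ and $\hmspe(g)$ as before, with $g(x)$ in place of $\beta\cdot x$, and let
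\[
\Delta(g):=\frac1n\Bigl(S(g)+\Omega(g)-\inf_{g'\in\mg}\bigl(S(g')+\Omega(g')\bigr)\Bigr).
\]

\begin{thm}\label{nonconvexthm}
Assume \eqref{noise}, and suppose that $|g-f|\le\sigma/2$ everywhere for all $g\in\mg$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, every $g\in\mg$ with $\Delta(g)\le\sigma^2/(2n^2)$ satisfies
\[
\mspe(g)\le\frac{10}{q}\biggl(\hmspe(g)+\frac{\sigma^2}{n}\log\frac2\delta\biggr).
\]
\item[(b)] Fix $a>0$, and let $r:=\sup_{g\in\mg}\bigl(\hmspe(g)-a\Delta(g)\bigr)$. With probability at least $1-\delta$, every $g\in\mg$ satisfies
\[
\mspe(g)\le\frac{10}{q}\biggl(r+a\Delta(g)+\frac{\sigma^2}{n}\log\frac2\delta\biggr).
\]
\end{enumerate}
\end{thm}

In words, (b) says that an in-sample inequality $\hmspe\le r+a\Delta$ for the whole class implies the corresponding out-of-sample inequality. Gaussian noise satisfies \eqref{noise} at every level $\sigma$. So with Gaussian noise the theorem applies to any countable class with $|g-f|\le B$, such as trees or neural networks with rational parameters and bounded outputs. One takes $\sigma=2B$ and $q=\pp(\ve\ge2B)$, at the price of a large constant when $B$ is large compared with the standard deviation of the noise.

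\section{Examples}\label{examples}
One design shows why the results take the form that they do. Let $p\le n$, let $X$ equal each standard basis vector of $\rr^p$ with probability $1/n$, and let $X=0$ otherwise. Let $J$ be the set of coordinates whose basis vector does not occur in the sample, and let $1_J$ be its indicator vector. The variance of $|J|$ is at most $p$, so $|J|/p\to e^{-1}$ in probability as $n,p\to\infty$. Unless stated otherwise, $f=0$, $\ve\sim N(0,1)$ is independent of $X$, $\sigma=1$, and $\Omega$ is the $\ell^1$ norm.

\medskip
\noindent\emph{The gap and the truncation are needed.} Let $p/\log n\to\infty$ and $\beta=L1_J$ with $L\ge1$. Then $\hmspe(\beta)=0$ and $\mspe_1(\beta)=|J|/n$. Also, $n\,\gap(\beta)$ is at most the squared length of the projection of the noise on the column space of the design, which has mean at most $p$. Thus the coefficient of the gap in Theorem~\ref{mainthm} cannot tend to zero. Letting $L\to\infty$ shows that no such bound holds for $\mspe$.

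\medskip
\noindent\emph{The noise is needed.} Let $p=n$, $f(x)=\sum_jx_j$ and $\ve=0$. The indicator vector of the complement of $J$ has zero in-sample error and zero gap, but its truncated error tends to $e^{-1}$.

\medskip
\noindent\emph{Convexity or boundedness is needed.} Let $p=n$ and $C=\{0,n\}^n$. With probability tending to one, all $|\ve_i|<n/2$, and then $n1_J$ minimizes $S$ over $C$. Its in-sample error is zero and its truncated error tends to $e^{-1}$.

\medskip
\noindent\emph{The gap cannot be replaced by an isometry remainder.} Let $p=n$, $a=n^{-1/2}$ and $m=\lfloor n^{2/5}\rfloor$. Let $C$ be the convex hull of the cube $[-a,a]^n$ and the $\ell^1$ ball of radius $m$. Let $\hat\beta$ minimize $S$ over the cube, and put $z=\sum_i(Y_i-\hat\beta\cdot X_i)X_i$. Optimality over the cube means that $z\cdot\hat\beta=a\|z\|_1$.

With probability tending to one, a positive fraction of the coordinates occur exactly once, no coordinate occurs more than $\log n$ times, and all $|\ve_i|+a\le\log n$. Hence, with probability tending to one, $\|z\|_1\ge cn$ for a constant $c>0$ and $\|z\|_\infty\le(\log n)^2$. For large $n$ it follows that $z\cdot v\le z\cdot\hat\beta$ for all $v\in C$, so that $\hat\beta$ minimizes $S$ over $C$. The fitted values are unique, so every minimizer over $C$ has in-sample error at most $1/n$. For fixed $\delta$, Theorem~\ref{mainthm}(b) bounds its truncated error by a multiple of $1/n$.

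However, $C$ also contains the indicator vector of $m$ elements of $J$, whose in-sample error is zero and whose truncated error is $m/n$. Any remainder in \eqref{isom} is thus at least of order $n^{-3/5}$.

\section{Proofs of Theorems \ref{mainthm} and \ref{nonconvexthm} and Corollary \ref{designcor}}
Suppose that a fit errs at a new point, and that the noise there pushes the response further in the direction of the error. Adding this point to the sample would only reinforce the fit. Such points should therefore be at least as common in the sample as in the population. The following lemma, proved in the Appendix, makes this precise with exponential tails.

\begin{lmm}\label{key}
Let $n\ge4$, and let $W,W_1,\ldots,W_n$ be i.i.d.\ elements of a measurable space. Let $T$ be a countable set, let $\mt$ be a family of subsets of $T$ that is totally ordered by inclusion, and let $R:T\to\rr$. For $t\in T$, let $\ell_t\ge0$ and $0\le\phi_t\le1/4$ be measurable functions such that for all $t,t'$ and $w$,
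\begin{equation}\label{mono}
\phi_t(w)>\phi_{t'}(w)\quad\text{implies}\quad \ell_{t'}(w)-\ell_t(w)\ge\phi_t(w)-\phi_{t'}(w).
\end{equation}
Put
\[
F(t):=\sum_{i=1}^n\ell_t(W_i)+R(t),\qquad D(t):=\ee\,\phi_t(W).
\]
Let $\hat t\in T$ and the event $A$ be measurable functions of $W_1,\ldots,W_n$. Suppose that whenever $A$ occurs, there is a set $T'\in\mt$ containing $\hat t$ such that $F(\hat t)\le\inf_{T'}F+1/(2n)$. Define
\[
Q:=\ee\biggl[1_A\exp\biggl(\frac n2D(\hat t)-2\sum_{i=1}^n\phi_{\hat t}(W_i)\biggr)\biggr].
\]
\begin{enumerate}
\item[(a)] If $\mt=\{T\}$, then $Q\le15$.
\item[(b)] Let $b\ge1$ be a measurable function such that $\ell_t(w)\le b(w)$ whenever $\phi_t(w)>0$, and such that $|F(\hat t)|\le\sum_{i=1}^nb(W_i)$ on $A$. Then $Q\le75\,n^2\,\ee\, b(W)$.
\end{enumerate}
\end{lmm}

The lemma concerns a single minimizer, but the penalty $R$ is arbitrary. We obtain uniform statements by choosing a penalty that rewards out-of-sample error, so that the minimizer is the worst offender. For Theorem~\ref{mainthm} a second device is needed, because the squared loss violates \eqref{mono} when a prediction overshoots the response. We remove the cost of overshooting at a random set of points, and use convexity to show that this often leaves the least squares fit unchanged.

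In both theorems we may rescale so that $\sigma=1$. We may also assume that $n\ge4$, since otherwise the right sides exceed the largest possible values of the left sides.

\subsection*{Proof of Theorem \ref{mainthm}}
Write $e_\beta(x):=\beta\cdot x-f(x)$, and let
\[
s(\beta):=n\,\hmspe(\beta),\qquad \Gamma_C(\beta):=n\,\gap_C(\beta).
\]
Let $\mc$ be a countable family of nonempty convex sets, totally ordered by inclusion. Choose a countable set $T\subseteq\bigcup_{C\in\mc}C$ such that $T\cap C$ is dense in $C$ for each $C\in\mc$, and let $\mt:=\{T\cap C:C\in\mc\}$.

\medskip
\noindent\emph{Step 1: a modified loss.}
Let $\xi,\xi_1,\ldots,\xi_n$ be independent fair coin tosses with values in $\{0,1\}$, independent of everything else. Put $W=(X,\ve,\xi)$ and $W_i=(X_i,\ve_i,\xi_i)$. Call $W$ \emph{marked} if $\xi=1$ and $|\ve|\ge1$. If $W$ is not marked, let
\[
\ell_\beta(W):=(\ve-e_\beta(X))^2,\qquad\phi_\beta(W):=0.
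\]
If $W$ is marked, write $h=\mathrm{sign}(\ve)\,e_\beta(X)$, and let
\[
\ell_\beta(W):=(|\ve|-h)_+^2,\qquad\phi_\beta(W):=\min\{h_+,1/2\}^2.
\]
In both cases $\ell_\beta(W)\le(\ve-e_\beta(X))^2$. If $\phi_\beta(W)>0$, then $\ell_\beta(W)\le\ve^2$.

To check \eqref{mono}, take a marked point and two vectors $\beta,\beta'$, with corresponding values $h,h'$. Suppose that $u:=\min\{h_+,1/2\}$ exceeds $u':=\min\{h'_+,1/2\}$. Then $h\ge u$ and $h'\le u'$. The loss is nonincreasing in $h$, so
\begin{equation}\label{check}
\begin{split}
\ell_{\beta'}(W)-\ell_\beta(W)&\ge(|\ve|-u')^2-(|\ve|-u)^2\\
&=(u-u')(2|\ve|-u-u')\ge u^2-u'^2,
\end{split}
\end{equation}
because $2|\ve|-u-u'\ge1\ge u+u'$.

Let $D(\beta)=\ee\,\phi_\beta(W)$. Given $X$, the point $W$ is marked and $\ve$ has any prescribed sign with probability at least $q/2$, by \eqref{noise}. Hence
\begin{equation}\label{dlower}
D(\beta)\ge\frac q2\,\ee\min\{e_\beta(X)^2,1/4\}\ge\frac q8\,\mspe_1(\beta).
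\end{equation}
We will apply Lemma \ref{key} with $R(t):=-nD(t)/8$.

\medskip
\noindent\emph{Step 2: the bad event.}
Take any $x\ge0$. Let $E$ be the event that there exist $C\in\mc$ and $\beta\in T\cap C$ with
\begin{equation}\label{bad}
\frac n2D(\beta)>10s(\beta)+14\Gamma_C(\beta)+x.
\end{equation}
This event does not depend on the coin tosses. On $E$, let $(C,\beta)$ be the first such pair in a fixed enumeration, and write $s=s(\beta)$ and $\Gamma=\Gamma_C(\beta)$. Note that $s\le n$, since $D\le1/4$.

Let $\hat e$ be the Euclidean projection of $(\ve_1,\ldots,\ve_n)$ on the closure of the convex set $\{(e_t(X_1),\ldots,e_t(X_n)):t\in C\}$. Put
\[
S_0:=\inf_CS=\sum_{i=1}^n(\ve_i-\hat e_i)^2,\qquad \hat s:=\sum_{i=1}^n\hat e_i^2.
\]
The projection satisfies
\begin{equation}\label{angle}
\sum_{i=1}^n(\ve_i-\hat e_i)(e_t(X_i)-\hat e_i)\le0\quad\text{for all }t\in C.
\end{equation}
Taking $t=\beta$ gives $\sum_i(e_\beta(X_i)-\hat e_i)^2\le\Gamma$, and therefore
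\begin{equation}\label{shat}
\hat s\le2s+2\Gamma.
\end{equation}

Let $O$ be the set of indices $i$ with $|\ve_i|\ge1$ and $\mathrm{sign}(\ve_i)\,\hat e_i>|\ve_i|$. Each of them has $|\hat e_i|>1$, so $|O|\le\hat s$. Let $A$ be the event that $E$ occurs and $\xi_i=0$ for all $i\in O$. On $E$,
\begin{equation}\label{coins}
\pp(A\mid\text{data})=2^{-|O|}\ge e^{-\hat s}.
\end{equation}

\medskip
\noindent\emph{Step 3: the use of convexity.}
We claim that on $A$, for each $t\in C$ and each $i$,
\begin{equation}\label{point}
\ell_t(W_i)\ge(\ve_i-\hat e_i)^2-2(\ve_i-\hat e_i)(e_t(X_i)-\hat e_i)+\tfrac12\phi_t(W_i)-\hat e_i^2.
\end{equation}
If $W_i$ is not marked, this follows by expanding the square. If it is marked, assume by symmetry that $\ve_i\ge1$. Since $A$ occurs, $i\notin O$, and so $\hat e_i\le\ve_i$. With $y:=\min\{e_t(X_i),\ve_i\}$ we have
\[
\ell_t(W_i)=(\ve_i-y)^2=(\ve_i-\hat e_i)^2-2(\ve_i-\hat e_i)(y-\hat e_i)+(y-\hat e_i)^2.
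\]
Replacing $y$ by $e_t(X_i)$ in the middle term can only decrease the right side. Also,
\[
(y-\hat e_i)^2\ge\tfrac12y^2-\hat e_i^2\ge\tfrac12\phi_t(W_i)-\hat e_i^2.
\]
This proves \eqref{point}. Summing over $i$ and using \eqref{angle}, we find that on $A$,
\begin{equation}\label{growth}
\sum_{i=1}^n\phi_t(W_i)\le2\biggl(\sum_{i=1}^n\ell_t(W_i)-S_0\biggr)+2\hat s\quad\text{for all }t\in C.
\end{equation}

\medskip
\noindent\emph{Step 4: application of the lemma.}
The function $F$ of Lemma \ref{key} is bounded below by $-n/32$. On $A$, let $\hat t$ be the first element of $T\cap C$ at which $F$ is within $1/(2n)$ of its infimum over $T\cap C$. Off $A$, let $\hat t$ be a fixed element of $T$. On $A$ we have
\begin{equation}\label{fupper}
F(\hat t)\le F(\beta)+\frac1{2n}\le S(\beta)-\frac n8D(\beta)+\frac1{2n},
\end{equation}
which gives
\[
\sum_{i=1}^n\ell_{\hat t}(W_i)-S_0\le\Gamma+\frac n8\bigl(D(\hat t)-D(\beta)\bigr)+\frac1{2n}.
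\]
Insert this in \eqref{growth}. The terms in $D(\hat t)$ cancel, leaving
\[
\frac n2D(\hat t)-2\sum_{i=1}^n\phi_{\hat t}(W_i)\ge\frac n2D(\beta)-4\Gamma-4\hat s-\frac12.
\]
The right side does not depend on the coin tosses. By \eqref{coins}, \eqref{shat} and \eqref{bad},
\[
Q\ge\ee\Bigl[1_E\exp\Bigl(\frac n2D(\beta)-4\Gamma-5\hat s-\frac12\Bigr)\Bigr]\ge e^{x-1/2}\,\pp(E).
\]

If $\mc$ consists of one set, Lemma \ref{key}(a) gives $\pp(E)\le25e^{-x}$. In this case take
\[
x=\log(25/\delta)\le5\log(2/\delta).
\]
For general $\mc$, assume \eqref{moment} and let $b(W)=2\ve^2+3$, so that $\ee\,b(W)\le4/q$. By \eqref{fupper} and $s\le n$, on $A$ we have
\[
-n\le F(\hat t)\le2\sum_{i=1}^n\ve_i^2+2n+1.
\]
So Lemma \ref{key}(b) applies and gives $\pp(E)\le500\,n^2q^{-1}e^{-x}$. In this case take
\[
x=\log\frac{500n^2}{q\delta}\le5\log\frac{n}{q\delta},
\]
where the inequality uses $n/(q\delta)\ge8$.

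In both cases $\pp(E)\le\delta$. Outside $E$, \eqref{dlower} shows that for all $C\in\mc$ and $\beta\in T\cap C$,
\begin{equation}\label{final}
\mspe_1(\beta)\le\frac1q\biggl(160\,\hmspe(\beta)+224\,\gap_C(\beta)+\frac{16x}{n}\biggr).
\end{equation}
Both sides are continuous in $\beta$, the left side by bounded convergence. Hence \eqref{final} holds for all $\beta\in C$. This proves part (b).

For part (a), we may assume that $K_0:=\inf\Omega<\infty$. Let $C_K:=\{\Omega\le K\}$, and let $\mc$ consist of the sets $C_K$ with rational $K>K_0$, together with $C_{K_0}$ if it is nonempty. If $\Omega(\beta)=K_0$, then \eqref{final} is already the desired bound. Otherwise, apply \eqref{final} along rational $K$ decreasing to $\Omega(\beta)$. The function $K\mapsto\inf_{C_K}S$ is finite and convex on $(K_0,\infty)$, and hence continuous there. So $\gap_{C_K}(\beta)\to\gap(\beta)$, and part (a) follows. \qed

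\subsection*{Proof of Theorem \ref{nonconvexthm}}
Let $T=\mg$, $\mt=\{T\}$ and $W=(X,\ve)$. For $g\in\mg$, put $h=\mathrm{sign}(\ve)(g(X)-f(X))$, and define
\[
\ell_g(W):=(Y-g(X))^2,\qquad\phi_g(W):=h_+^2\,1_{\{|\ve|\ge1\}}.
\]
Since $|h|\le1/2$, the loss is decreasing in $h$ when $|\ve|\ge1$, and \eqref{mono} follows as in \eqref{check}. Moreover,
\[
D(g)\ge q\,\mspe(g),\qquad\sum_{i=1}^n\phi_g(W_i)\le n\,\hmspe(g).
\]

For (a), take $R=\Omega$. Let $A$ be the event that some $g$ with $n\Delta(g)\le1/(2n)$ satisfies
\[
\frac n2D(g)-2n\,\hmspe(g)>\log(15/\delta),
\]
and let $\hat t$ be the first such $g$. Lemma \ref{key}(a) gives $\pp(A)\le\delta$. This proves (a), since $2\log(15/\delta)\le10\log(2/\delta)$.

For (b), take $R=\Omega-nD/(4a)$, and let $A$ be the whole sample space. Let $\hat t$ be the first element of $\mg$ at which $F$ is within $\min\{1/(2n),1/(4a)\}$ of its infimum. For every $g\in\mg$,
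\[
n\Delta(\hat t)\le n\Delta(g)+\frac{n}{4a}\bigl(D(\hat t)-D(g)\bigr)+\frac1{4a}.
\]
Since $\hmspe(\hat t)\le r+a\Delta(\hat t)$, it follows that
\[
\frac n2D(\hat t)-2\sum_{i=1}^n\phi_{\hat t}(W_i)\ge\frac n2D(g)-2nr-2an\Delta(g)-\frac12.
\]
By Lemma \ref{key}(a) and Markov's inequality, the left side is at most $\log(15/\delta)$ with probability at least $1-\delta$. On this event, every $g$ satisfies
\[
q\,\mspe(g)\le4r+4a\Delta(g)+\frac2n\log\frac{25}{\delta}.
\]
This proves (b), because $r\ge0$ and $\log(25/\delta)\le5\log(2/\delta)$. \qed

\subsection*{Proof of Corollary \ref{designcor}}
Introduce the responses $Y_i=\tau\eta_i$, and take $f=0$, $\sigma=\tau$ and $q=1/2$. Let $V(\eta)\ge0$ be the supremum in the definition of $\mw$. For $v\in C$,
\[
\gap_C(v)=\hmspe(v)-\frac{2\tau}{n}\sum_{i=1}^n\eta_i\,v\cdot X_i+V(\eta)\le2\,\hmspe(v)+V(-\eta)+V(\eta).
\]
Given the covariates, $V(\eta)+V(-\eta)\le4\mw$ with probability at least $1/2$, by Markov's inequality. If this happens and the inequality of the corollary fails for some $v$, then the conclusion of Theorem \ref{mainthm}(b) fails with $\delta/2$ in place of $\delta$, since $4\cdot448<1800$. The failure of the corollary is an event determined by the covariates, so its probability is at most $2\cdot\delta/2=\delta$. \qed

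\section*{Appendix}
Here we prove Lemma \ref{key}. The argument counts the ways of deleting $k$ points from an enlarged sample. Counts of this kind are used for random convex programs by G\"artner and Welzl \cite{gw01} and Campi and Garatti \cite{cg08}, where the solution is determined by a few constraints. In our problem every observation affects the solution, and random thresholds take the place of the constraints. They are modeled on the probabilistic proofs of the set-pair inequalities of Bollob\'as \cite{bollobas65} and Tuza \cite{tuza87}.

\begin{proof}[Proof of Lemma \ref{key}]
Fix an integer $k\ge0$. Extend the sample to i.i.d.\ elements $W_1,\ldots,W_{n+k}$. Let $U_1,\ldots,U_{n+k}$ be uniform on $(0,1)$, independent of each other and of the $W_i$. For a set $I\subseteq\{1,\ldots,n+k\}$ of size $k$, let $t_I$, $A_I$ and $F_I$ denote $\hat t$, $A$ and $F$ computed from the $n$ points $(W_i)_{i\notin I}$, taken in increasing order of $i$. Call $I$ \emph{admissible} if $A_I$ occurs and
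\[
U_i<\phi_{t_I}(W_i)\ \text{ for all } i\in I,\qquad U_i>\phi_{t_I}(W_i)+\frac1n\ \text{ for all } i\notin I.
\]
Let $\nu_k$ be the number of admissible sets.

We first bound $\ee\,\nu_k$ from below. The pairs $(W_i,U_i)$ with $i\in I$ are independent of each other and of the remaining pairs. Therefore
\begin{align*}
\pp(I\text{ is admissible})&=\ee\biggl[1_A\,D(\hat t)^k\prod_{i=1}^n\Bigl(1-\phi_{\hat t}(W_i)-\frac1n\Bigr)\biggr]\\
&\ge e^{-2}\,\ee\biggl[1_A\,D(\hat t)^k\exp\biggl(-2\sum_{i=1}^n\phi_{\hat t}(W_i)\biggr)\biggr],
\end{align*}
where we used $1-y\ge e^{-2y}$ for $0\le y\le1/2$. There are $\binom{n+k}{k}\ge n^k/k!$ choices of $I$. Multiplying by $2^{-k}$ and summing over $k$ gives
\begin{equation}\label{qbound}
Q\le e^2\sum_{k=0}^\infty2^{-k}\,\ee\,\nu_k.
\end{equation}

Next we bound $\nu_k$ for fixed values of all the $W_i$ and $U_i$. For each index $i$ that belongs to some admissible set, let
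\[
u_i:=\max\{\ell_{t_J}(W_i):J\text{ is admissible and }i\in J\}.
\]
For admissible $I$, define
\[
H(I):=F_I(t_I)+\sum_{i\in I}u_i,
\]
and choose $T_I\in\mt$ containing $t_I$ on which $t_I$ minimizes $F_I$ to within $1/(2n)$. We claim that if $I$ and $I'$ are distinct admissible sets with $T_{I'}\subseteq T_I$, then
\begin{equation}\label{sep}
H(I)\le H(I')-\frac1{2n}.
\end{equation}
Write $t'=t_{I'}$. If $i\in I'$, then $\ell_{t'}(W_i)\le u_i$ by definition. If $i\in I\setminus I'$, then every admissible $J$ containing $i$ satisfies
\[
\phi_{t_J}(W_i)>U_i>\phi_{t'}(W_i)+\frac1n,
\]
and so $\ell_{t'}(W_i)\ge u_i+1/n$ by \eqref{mono}. Since $t'\in T_I$,
\begin{align*}
F_I(t_I)-\frac1{2n}\le F_I(t')&=F_{I'}(t')+\sum_{i\in I'\setminus I}\ell_{t'}(W_i)-\sum_{i\in I\setminus I'}\ell_{t'}(W_i)\\
&\le F_{I'}(t')+\sum_{i\in I'\setminus I}u_i-\sum_{i\in I\setminus I'}u_i-\frac{|I\setminus I'|}{n}.
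\end{align*}
The sets are distinct and have the same size, so $|I\setminus I'|\ge1$. Adding $\sum_{i\in I}u_i$ to both sides proves \eqref{sep}.

In case (a), two distinct admissible sets would satisfy \eqref{sep} in both orders, which is impossible. Thus $\nu_k\le1$, and \eqref{qbound} gives $Q\le2e^2<15$.

In case (b), any two distinct admissible sets satisfy \eqref{sep} in one order or the other, since $\mt$ is totally ordered. So the numbers $H(I)$ are separated by at least $1/(2n)$. We have $0\le u_i\le b(W_i)$ and $|F_I(t_I)|\le\sum_{i\notin I}b(W_i)$, so that $|H(I)|\le\sum_{i=1}^{n+k}b(W_i)$. Consequently
\[
\nu_k\le1+4n\sum_{i=1}^{n+k}b(W_i).
\]
With $v:=\ee\,b(W)\ge1$ and $n\ge4$, \eqref{qbound} gives
\[
Q\le e^2\,(2+8n^2v+8nv)\le75\,n^2v. \qedhere
\]
\end{proof}

\end{document}
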